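\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\T}{\mathbb{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\hP}{\hat{P}}
\newcommand{\hJ}{\hat{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\stmtend}{\hfill$\IEEEQEDopen$}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{A Particle System for $\alpha$-Relative Entropy and the Wasserstein Geometry of Fast Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

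\begin{abstract}
Relative entropy governs the fluctuations of independent diffusing particles, both at equilibrium and in time. This paper constructs a system that plays the same role for R\'enyi entropy and the $\alpha$-relative entropy $I_\alpha$. It is a reversible nearest-neighbor process of masses on the discrete $d$-dimensional torus. For $\max\{1/2,1-1/d\}<\alpha<1$, a smooth positive prior, and a smooth positive local equilibrium at time zero, we prove a large deviation principle on path space with matching upper and lower bounds. The rate function is the action of Otto's Wasserstein gradient flow for the fast diffusion equation. As a consequence, the stationary system conditioned on a closed convex constraint with nonempty interior reaches the $I_\alpha$-projection along time-reversed fast diffusion, provided the projection is smooth and positive. For $1/2<\alpha<1-1/d$ and the uniform prior, we show that this action is not the rate function. The threshold is therefore McCann's exponent $1-1/d$.
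\end{abstract}

\section{Introduction}
\label{sec:intro}

Relative entropy $I(P\|R)$ owes its place in statistical physics to a microscopic model. For $n$ independent particles with common law $R$, an empirical measure near $P$ has probability about $e^{-nI(P\|R)}$, and conditioning on a convex constraint produces the $I$-projection \cite{Csi}. If the particles also diffuse, the same functional controls their motion. The large deviations of their paths \cite{DG} exhibit the Fokker--Planck equation as the gradient flow of $I(\cdot\|R)$ in the Wasserstein metric \cite{JKO}, \cite{ADPZ}.

Now let $0<\alpha<1$ and $k=\alpha/(1-\alpha)$. The $\alpha$-relative entropy of two probability measures with densities $p$ and $r$ is
\begin{equation}
\label{eq:Ialpha}
I_\alpha(P,R)=k\log\int p\,r^{\alpha-1}-(k+1)\log\int p^\alpha+\log\int r^\alpha .
\end{equation}
It is the redundancy of a mismatched code when lengths are judged by their cumulant with parameter $\rho=1/k$ \cite{Sun}. Ashok Kumar and Sundaresan \cite{KS11} established its Pythagorean property and the existence of its projections on general measure spaces, with the maximum R\'enyi entropy rule of statistical physics in view. In \cite[Sec.~I]{KS15} they name what this rule lacks in comparison with Boltzmann--Gibbs theory: a model of the \emph{dynamics} of systems whose equilibria are power laws. Our purpose is to supply such a model and to determine its large deviations.

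There is a natural candidate at the macroscopic level. Put $V_r=kr^{\alpha-1}$, so that $r$ is a power of the energy $V_r$, and define the free energy
\begin{equation}
\label{eq:F}
F_r(P)=\int V_r\,dP-(k+1)\int p^\alpha+\int r^\alpha .
\end{equation}
Minimizing over the total mass gives, for probability densities $p$ and $r$,
\begin{equation}
\label{eq:scale}
\min_{c>0}F_r(cP)=\big(1-e^{-I_\alpha(P,R)}\big)\int r^\alpha .
\end{equation}
Otto \cite{Otto} showed that the Wasserstein gradient flow of $F_r$ is the fast diffusion equation
\begin{equation}
\label{eq:FDE}
\partial_t p=\Delta p^\alpha+\dv(p\nabla V_r).
\end{equation}
An equation can be a gradient flow in many ways, however. To give $F_r$ and the Wasserstein metric the status they have when $\alpha=1$, one needs a reversible microscopic system in which a path $(P_t)_{0\le t\le T}$ has probability about $e^{-n\cS(P)}$, where
\begin{equation}
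\label{eq:action}
\cS(P)=\frac{F_r(P_0)+F_r(P_T)}{2}+\frac14\int_0^T\Big(|\dot P_t|_{W_2}^2+\int\frac{|\nabla p_t^\alpha+p_t\nabla V_r|^2}{p_t}\Big)dt
\end{equation}
and $|\dot P_t|_{W_2}$ is the Wasserstein speed.

The static part of this picture is known. Power divergences are Cram\'er transforms of compound Poisson--gamma variables; see Gamboa and Gassiat \cite{GG} and Broniatowski and Stummer \cite{BS}, who also recover $I_\alpha$ in this way. Lattice models with fast diffusion as their hydrodynamic limit are known as well \cite{GNS}. The closest results on dynamical large deviations, all in the tradition of Kipnis, Olla and Varadhan \cite{KOV}, concern zero-range processes. Benois, Kipnis and Landim \cite{BKL} proved an upper bound, and a lower bound for smooth paths. Fehrman and Gess \cite{FG} developed the theory that closes the gap between the two. Gess and Heydecker \cite{GH1}, \cite{GH2} treated $\partial_tp=\Delta p^\alpha$ with $\alpha\ge1$ by rescaling the particle size. In their models the entropy is Shannon's and the mobility is $p^\alpha$, so that neither R\'enyi entropy nor the Wasserstein metric appears. The Wasserstein metric does appear for hard rods on the line \cite{GNP}, with a different entropy. We know of no earlier derivation of (\ref{eq:action}) from a microscopic system for $\alpha<1$ and $d\ge2$.

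Our model is a mass transport process of the kind studied by Evans, Majumdar and Zia \cite{EMZ}. The mass at each site is divided into droplets with gamma weights, and a droplet of mass $m$ hops at a rate proportional to $1/m$. This rule is borrowed from the Wasserstein diffusions of Konarovskyi and von Renesse \cite{KvR}. It makes the mean current out of a site equal to the number of droplets, which is $p^\alpha$ in local equilibrium, and the variance of the current equal to the mass $p$. The mean mass per site stays of order one. Our main result is that (\ref{eq:action}) is the rate function of this process, on all paths, whenever
\begin{equation}
\label{eq:range}
\max\{1/2,\,1-1/d\}<\alpha<1 .
\end{equation}

There are two obstacles. First, $F_r$ grows only linearly, so the entropy does not prevent mass from hiding on a sparse set of sites. We rule this out by applying the Sobolev inequality to the position of one tagged droplet. Second, the action is not convex, so the usual approximation by smooth paths is unavailable. We replace convexity by a pointwise bound on mollified gradients. Both steps use $\alpha>1-1/d$, the strict form of McCann's condition for displacement convexity \cite{McC}. We also show that the result is false for $1/2<\alpha<1-1/d$.

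Section \ref{sec:model} defines the process, and Section \ref{sec:local} proves that it stays in local equilibrium. Section \ref{sec:ldp} contains the large deviation principle. Section \ref{sec:proj} draws the consequence for $I_\alpha$-projections, Section \ref{sec:below} treats $\alpha<1-1/d$, and Section \ref{sec:summary} concludes. Two lemmas are proved in the appendices.

\section{The droplet process}
\label{sec:model}

Throughout, $1/2<\alpha<1$, so that $k>1$, and $T>0$ is fixed. Let $\T=\mathbb{R}^d/\mathbb{Z}^d$, and let $\cM$ be the space of finite nonnegative measures on $\T$ with the weak topology. We write $\ip{H}{P}=\int H\,dP$. For $P\in\cM$, the letter $p$ denotes the density of the absolutely continuous part of $P$. A \emph{profile} is a smooth strictly positive function on $\T$, not necessarily of integral one. Thus (\ref{eq:F}) defines $F_q(P)$ for every profile $q$ and every $P\in\cM$. The difference $F_q-F_s$ is a continuous affine function on $\cM$.

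\begin{lemma}
\label{lem:F}
Let $q$ be a profile and $P\in\cM$.

1) $F_q(P)\ge0$, with equality if and only if $P=q\,dx$.

2) Let $\phi_\epsilon$ be an even smooth mollifier and $p_\epsilon=P*\phi_\epsilon+\epsilon$. Then $p_\epsilon^\alpha\to p^\alpha$ in $L^1$ as $\epsilon\to0$.

3) $\sup_s\,(F_q-F_s)(P)=F_q(P)$, where $s$ ranges over all profiles. \stmtend
\end{lemma}

\begin{IEEEproof}
Statement 1) follows from $V_q>0$ and the tangent inequality $(k+1)p^\alpha\le q^\alpha+kq^{\alpha-1}p$. For 2), we have $p_\epsilon\to p$ a.e., and $p_\epsilon^\alpha$ is bounded in $L^{1/\alpha}$. For 3), define $s$ by $s^{\alpha-1}=p_\epsilon^{\alpha-1}*\phi_\epsilon$. Then $\ip{s^{\alpha-1}}{P}\le\int p_\epsilon^\alpha$, and $\int s^\alpha\le\int p_\epsilon^\alpha$ by Jensen's inequality. Hence $0\le F_s(P)\le(k+1)\int(p_\epsilon^\alpha-p^\alpha)\to0$.
\end{IEEEproof}

For $N\ge3$, let $\T_N\subset\T$ be the lattice of mesh $1/N$. It has $n=N^d$ sites. Given a profile $q$, place at each site $x$ an independent Poisson collection of \emph{droplets}, whose masses have intensity
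\begin{equation}
\label{eq:intensity}
c_k\,m^{k-1}e^{-mV_q(x)}\,dm\quad\text{on }(0,\infty),\qquad c_k=k^k/\Gamma(k).
\end{equation}
The mean number of droplets at $x$ is $q(x)^\alpha$, and their total mass $\eta_x$ has mean $q(x)$. Let $\Pi_q$ be the law of $\eta=(\eta_x)$, and put
\[
\hP=\frac1n\sum_x\eta_x\delta_x,\qquad \Omega_K=\Big\{\eta:\sum_x\eta_x\le Kn\Big\}.
\]
For two profiles $s$ and $q$,
\begin{equation}
\label{eq:static}
\frac1n\log\frac{d\Pi_s}{d\Pi_q}=\ip{V_q-V_s}{\hP}+\frac1n\sum_x\big(q(x)^\alpha-s(x)^\alpha\big)=(F_q-F_s)(\hP)+o(1).
\end{equation}

Suppose that $L$ sites with the same value of $q$ carry total mass $M>0$. By the Dirichlet integral, the number $J$ of their droplets has conditional law
\begin{equation}
\label{eq:J}
\Pr(J=j)\ \propto\ \frac{\big(L(kM)^k\big)^j}{j!\,\Gamma(kj)},\qquad j\ge1,
\end{equation}
and given $J$ the vector $(m_1,\dots,m_J)/M$ is Dirichlet$(k,\dots,k)$. This law does not depend on $q$. We write $E_{L,M}$ for its expectation, with no droplets when $M=0$. We also set $E_M=E_{1,M}$ and
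\[
h(M)=E_M[J],\qquad \hJ=\frac1n\sum_xh(\eta_x)\delta_x .
\]

\begin{lemma}
\label{lem:drop}
There is a constant $C=C(\alpha)$ for which the following hold.

1) With $\lambda=L(M/L)^\alpha$, we have $E_{L,M}|J-\lambda|\le3(1+\sqrt\lambda)$. In particular, $h(M)\le C(1+M^\alpha)$.

2) If $0\le\theta\le\frac18(1+M)^{\alpha-1}$, then $E_M\sum_im_i^2e^{\theta m_i}\le CM(1+M)^{1-\alpha}$. \stmtend
\end{lemma}

The proof is in Appendix \ref{app:drop}. We now define the dynamics. Let $e_x$ be the unit mass at $x$, and write $y\sim x$ for nearest neighbors.

\begin{definition}
\label{def:process}
For a smooth function $H$ on $[0,T]\times\T$, the \emph{droplet process in the field $H$} is the Markov jump process on $[0,\infty)^{\T_N}$ with generator
\[
\mathcal{L}^H_tg(\eta)=N^2\sum_x\sum_{y\sim x}E_{\eta_x}\sum_i\frac{e^{m_i(H_t(y)-H_t(x))}}{m_i}\big[g(\eta-m_ie_x+m_ie_y)-g(\eta)\big].
\]
Its law when started from $\Pi_q$ is denoted $\PP^H_q$. For a profile $r$, the process \emph{with prior $r$} is the one with $H=-V_r/2$. \stmtend
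\end{definition}

Only the site masses are part of the state. The droplets specify the jump rates.

Let $E$ denote expectation under $\Pi_1$, and put $\kappa(dm)=c_km^{k-2}e^{-km}dm$. The Mecke formula for Poisson processes \cite[Th.~4.1]{LP} reads, for $f\ge0$,
\begin{equation}
\label{eq:mecke}
E\Big[E_{\eta_x}\sum_if(\eta,m_i)\Big]=\int m\,\kappa(dm)\,E f(\eta+me_x,m).
\end{equation}
Under $\Pi_r$ the same formula holds with the intensity (\ref{eq:intensity}) for $q=r$. For the process with prior $r$, the probability flux from $\eta+me_x$ to $\eta+me_y$ is therefore
\[
N^2c_km^{k-2}e^{-m(V_r(x)+V_r(y))/2}\,dm\,\Pi_r(d\eta).
\]
This is symmetric in $x$ and $y$, and it has finite total mass because $k>1$. So the process does not explode, and it is reversible with respect to $\Pi_r$. For $r=1$ its Dirichlet form is
\[
\cD(g)=N^2\sum_{\{x,y\}:\,x\sim y}D_{xy}(g),\qquad D_{xy}(g)=\int\kappa(dm)\,E\big[g(\eta+me_x)-g(\eta+me_y)\big]^2 .
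\]
We use $D_{xy}$ for arbitrary pairs of sites. Note that $D_{xy}^{1/2}$ satisfies the triangle inequality in $(x,y)$.

To compare different fields, define
\begin{align*}
\cG_H(\eta)&=\frac{N^2}{n}\sum_x\sum_{y\sim x}E_{\eta_x}\sum_i\frac{e^{m_i(H(y)-H(x))}-1}{m_i},\\
\Psi_H(P,J)&=\ip{H_T}{P_T}-\ip{H_0}{P_0}-\int_0^T\Big(\ip{\partial_tH+|\nabla H|^2}{P_t}+\ip{\Delta H}{J_t}\Big)dt .
\end{align*}
The likelihood formula for jump processes gives
\begin{equation}
\label{eq:girsanov}
\frac1n\log\frac{d\PP^H_q}{d\PP^0_q}=\ip{H_T}{\hP_T}-\ip{H_0}{\hP_0}-\int_0^T\Big(\ip{\partial_tH}{\hP_t}+\cG_{H_t}(\eta_t)\Big)dt .
\end{equation}
Total mass is conserved, and the right side is bounded once $N$ and the total mass are fixed. The associated exponential local martingale is thus a martingale, and none of the processes $\PP^H_q$ explodes.

\begin{lemma}
\label{lem:lik}
Assume (\ref{eq:range}), and fix $K$, smooth fields $H,B$, and profiles $s,q$. Uniformly on $\Omega_K$,
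\begin{align}
\cG_H&=\ip{\Delta H}{\hJ}+\ip{|\nabla H|^2}{\hP}+o(1),\label{eq:G}\\
\frac1n\log\frac{d\PP^H_s}{d\PP^B_q}&=(F_q-F_s)(\hP_0)+(\Psi_H-\Psi_B)(\hP,\hJ)+o(1).\label{eq:lik}
\end{align}
Both quantities are bounded on $\Omega_K$, uniformly in $N$. \stmtend
\end{lemma}

\begin{IEEEproof}
We use
\[
\Big|\frac{e^{m\theta}-1}{m}-\theta-\frac{m\theta^2}{2}\Big|\le m^2|\theta|^3e^{m|\theta|}
\]
with $\theta=H(y)-H(x)=O(1/N)$. On $\Omega_K$ we have $(1+\eta_x)^{1-\alpha}=O(N^{d(1-\alpha)})=o(N)$. So Lemma \ref{lem:drop}-2) applies for large $N$, and the remainders contribute $O(N^{d(1-\alpha)-1})=o(1)$ to $\cG_H$. The two main terms give (\ref{eq:G}), since $\hJ$ has bounded mass on $\Omega_K$ by Lemma \ref{lem:drop}-1). Now (\ref{eq:lik}) follows from (\ref{eq:static}) and (\ref{eq:girsanov}).
\end{IEEEproof}

\section{Local equilibrium}
\label{sec:local}

We must now replace the droplet density $\hJ$ by the $\alpha$th power of the mass density. In this section we assume (\ref{eq:range}) and fix $K$. A \emph{test function} is a function $g$ that vanishes outside $\Omega_K$ and has $Eg^2=1$. The first step bounds the mass on heavy sites,
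\[
U_A(\eta)=\frac1n\sum_x\eta_x\one\{\eta_x>A\}.
\]

\begin{lemma}
\label{lem:dust}
There are $\gamma>0$ and $C$ such that, for all large $A$, all $N$, and all test functions $g$,
\[
nE[g^2U_A]\le CA^{-\gamma}\big(n+\cD(g)\big).
\]
\stmtend
\end{lemma}

\begin{IEEEproof}
By (\ref{eq:range}) we can choose $d'$ with $\max\{d,2\}<d'<1/(1-\alpha)$. Apply the Sobolev embedding $H^1(\T)\subset L^{2d'/(d'-2)}(\T)$ to the multilinear interpolation of a function $\psi$ on $\T_N$. Together with H\"older's inequality, it gives, for every $S\subset\T_N$,
\begin{equation}
\label{eq:sobolev}
\sum_{x\in S}\psi(x)^2\le C\Big(\frac{|S|}{n}\Big)^{2/d'}\Big(N^2\sum_{\{x,y\}:\,x\sim y}\big(\psi(x)-\psi(y)\big)^2+\sum_x\psi(x)^2\Big).
\end{equation}

By Lemma \ref{lem:drop}-2) with $\theta=0$, there is $C_1$ such that
\[
M\le2E_M\sum_im_i\one\{m_i\le C_1M^{1-\alpha}\}\qquad(M\ge1).
\]
Take $A\ge1$ so large that $C_1M^{1-\alpha}\le M/2$ for all $M>A$. By (\ref{eq:mecke}),
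\[
nE[g^2U_A]\le2\int m^2\kappa(dm)\,E\sum_xg(\eta+me_x)^2\,\one\big\{\eta_x+m>A,\ m\le C_1(\eta_x+m)^{1-\alpha}\big\}.
\]
Put $a(m)=\max\{A,(m/C_1)^{1/(1-\alpha)}\}$. In every nonzero term, $\eta\in\Omega_K$ and $\eta_x\ge(\eta_x+m)/2\ge a(m)/2$. For fixed $\eta$ and $m$, at most $2Kn/a(m)$ sites satisfy this inequality. We apply (\ref{eq:sobolev}) to this set of sites and to $\psi(x)=g(\eta+me_x)$.

Since $m\le C_1a(m)^{1-\alpha}$, we have
\[
m^2a(m)^{-2/d'}\le C_1^2A^{-\gamma},\qquad\gamma=2/d'-2(1-\alpha)>0 .
\]
The gradient term in (\ref{eq:sobolev}) thus contributes at most $CA^{-\gamma}\cD(g)$. By (\ref{eq:mecke}) again, the other term contributes at most
\[
CA^{-2/d'}\int m^2\kappa(dm)\,E\sum_xg(\eta+me_x)^2=CA^{-2/d'}E\Big[g^2\sum_x\eta_x\Big]\le CKA^{-\gamma}n .
\]
\end{IEEEproof}

For $S\subset\T_N$, let $\bar\eta_S$ and $\bar h_S$ be the averages of $\eta_x$ and $h(\eta_x)$ over $S$, and let $Y_S=|\bar h_S-\bar\eta_S^{\,\alpha}|$. For $0<\delta<1/2$, put
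\[
\Lambda_z=\{x\in\T_N:|x-z|_\infty\le\delta\},\qquad X_\delta=\frac1n\sum_{z\in\T_N}Y_{\Lambda_z}.
\]
The next lemma does the work of the one-block and two-block estimates of \cite{KOV}.

\begin{lemma}
\label{lem:repl}
Let $\zeta>0$. If $\delta$ is small enough, then for all large $N$ and all test functions $g$,
\[
nE[g^2X_\delta]\le2\zeta\big(n+\cD(g)\big).
\]
\stmtend
\end{lemma}

\begin{IEEEproof}
(a) Fix $A\ge1$ and a set $S$ of $L$ sites. Let $\cF$ be generated by $\bar\eta_S$ and the masses outside $S$. We claim that
\begin{equation}
\label{eq:poincare}
E\big[\Var(g\mid\cF);\,\bar\eta_S\le A\big]\le C_{A,L}\sum_{x,y\in S}D_{xy}(g).
\end{equation}
Realize $\eta$ by its Poisson droplets, and let $\cF'$ be generated by $\cF$ and the list of droplet masses in $S$. Given $\cF'$, the droplets have independent uniform positions in $S$. On $\{\bar\eta_S\le A\}$ each has mass at most $AL$. The Efron--Stein inequality and (\ref{eq:mecke}) therefore give
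\[
E\big[\Var(g\mid\cF');\,\bar\eta_S\le A\big]\le\frac A2\sum_{x,y\in S}D_{xy}(g).
\]
Let $\eta'$ be obtained from $\eta$ by redrawing all these positions. Let $\eta^*$ be the $\cF$-measurable configuration in which the whole mass of $S$ sits at one prescribed site. Given $\eta$, the event $\eta'=\eta^*$ has probability $E[L^{-J}\mid\eta]\ge L^{-L\bar h_S}$, where $J$ is the number of droplets in $S$. On $\{\bar\eta_S\le A\}$ this is at least some $c_{A,L}>0$, so that
\[
c_{A,L}\,E\big[(g(\eta)-g(\eta^*))^2\mid\cF\big]\le E\big[(g(\eta)-g(\eta'))^2\mid\cF\big]=2E\big[\Var(g\mid\cF')\mid\cF\big].
\]
This proves (\ref{eq:poincare}).

On $\{\bar\eta_S\le A\}$ we have $Y_S\le CA$. Since $L\bar h_S=E[J\mid\eta]$, Lemma \ref{lem:drop}-1) also gives $E[Y_S\mid\cF]\le6\sqrt{A/L}$ there. From $g^2\le2E[g|\cF]^2+2(g-E[g|\cF])^2$ we obtain
\begin{equation}
\label{eq:block}
E\big[g^2Y_S;\,\bar\eta_S\le A\big]\le12\sqrt{A/L}+C'_{A,L}\sum_{x,y\in S}D_{xy}(g).
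\end{equation}
On the complementary event, $Y_S\le C\bar\eta_S^{\,\alpha}\le CA^{\alpha-1}\bar\eta_S$.

(b) Let $S$ now be a uniformly random $L$-element subset of $\Lambda=\Lambda_z$, and let $\mathsf{E}$ denote the average over $S$. Then
\[
Y_\Lambda\le\mathsf{E}Y_S+\mathsf{E}|\bar h_S-\bar h_\Lambda|+\big(\mathsf{E}|\bar\eta_S-\bar\eta_\Lambda|\big)^\alpha .
\]
Separate the sites with $\eta_x\le A$ from the others, and use the variance bound for a sample mean on the former. This gives
\[
\mathsf{E}|\bar h_S-\bar h_\Lambda|+\mathsf{E}|\bar\eta_S-\bar\eta_\Lambda|\le\frac{CA}{\sqrt L}+\frac{C}{|\Lambda|}\sum_{x\in\Lambda}\eta_x\one\{\eta_x>A\}.
\]
Two sites of $\Lambda_z$ are joined by a path of at most $2d\delta N$ edges. For each displacement $u$ between such sites, the triangle and Cauchy--Schwarz inequalities give $\sum_xD_{x,x+u}(g)\le(2d\delta)^2\cD(g)$.

We now sum over $z$ and use $t^\alpha\le\zeta+C_\zeta t$, part (a), and Lemma \ref{lem:dust}. The result is
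\[
nE[g^2X_\delta]\le n\Big(\zeta+\frac{C'_\zeta A}{\sqrt L}+CA^{\alpha-1}\Big)+C'_\zeta A^{-\gamma}\big(n+\cD(g)\big)+C''_{A,L}\,\delta^2\,\cD(g).
\]
Choose $A$ large, then $L$ large, then $\delta$ small. The only requirement on $N$ is $|\Lambda_z|\ge L$.
\end{IEEEproof}

We next turn these inequalities into estimates on paths. Let $\iota_\delta$ be the uniform probability density on $[-\delta,\delta]^d$. The map $P\mapsto P*\iota_\delta$ is continuous from $\cM$ to $L^1$.

\begin{proposition}
\label{prop:exp}
Fix a smooth field $B$ and a profile $q$. There is $C_0$ such that the following hold under $\PP^B_q$.

1) For every $\zeta>0$ there is $A$ such that, for large $N$,
\[
\EE\Big[\exp\Big(\frac n\zeta\int_0^TU_A(\eta_t)\,dt\Big);\,\Omega_K\Big]\le e^{C_0n}.
\]

2) For every continuous function $a$ on $[0,T]\times\T$ and every $\epsilon>0$,
\[
\lim_{\delta\to0}\limsup_{N\to\infty}\frac1n\log\PP^B_q\Big(\Omega_K,\ \Big|\int_0^T\!\ip{a}{\hJ_t}\,dt-\iint a\,(\hP_t*\iota_\delta)^\alpha\Big|>\epsilon\Big)=-\infty .
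\]

3) For every smooth vector field $G$ on $[0,T]\times\T$ and large $N$,
\[
\EE\Big[\exp\Big(n\int_0^T\big(\ip{\dv G}{\hJ_t}-\ip{|G|^2}{\hP_t}\big)dt\Big);\,\Omega_K\Big]\le e^{C_0n}.
\]
\stmtend
\end{proposition}

\begin{IEEEproof}
By Lemma \ref{lem:lik} it suffices to consider the reversible process $\PP^0_1$. The set $\Omega_K$ is invariant. For $W$ bounded on $\Omega_K$, the Feynman--Kac inequality \cite[App.~1, Sec.~7]{KL} states that
\begin{equation}
\label{eq:FK}
\log\EE\Big[\exp\int_0^TW_t(\eta_t)\,dt;\,\Omega_K\Big]\le\int_0^T\sup_g\big\{E[g^2W_t]-\cD(g)\big\}\,dt,
\end{equation}
where $g$ ranges over test functions. Statement 1) follows from this and Lemma \ref{lem:dust}.

In the same way, Lemma \ref{lem:repl} and Markov's inequality give
\[
\PP^0_1\Big(\Omega_K,\ \int_0^TX_\delta\,dt>\epsilon'\Big)\le e^{n(T-\epsilon'/(2\zeta))}
\]
for small $\delta$ and large $N$. On $\Omega_K$, the absolute value in 2) is at most $\|a\|_\infty\int_0^TX_\delta\,dt$ plus a deterministic error that vanishes as $N\to\infty$ and then $\delta\to0$. Since $\zeta$ is arbitrary, 2) follows.

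For 3), formula (\ref{eq:mecke}) and the Cauchy--Schwarz inequality give
\begin{align*}
\big|E\big[g^2(h(\eta_x)-h(\eta_y))\big]\big|&=\Big|\int m\,\kappa(dm)\,E\big[g(\eta+me_x)^2-g(\eta+me_y)^2\big]\Big|\\
&\le D_{xy}(g)^{1/2}\big(2E[g^2(\eta_x+\eta_y)]\big)^{1/2}.
\end{align*}
Let $x^i$ be the neighbor of $x$ in the positive $i$th direction, and set
\[
W_t=\sum_{x,i}\Big(NG_i(t,x)\big(h(\eta_x)-h(\eta_{x^i})\big)-\tfrac12G_i(t,x)^2(\eta_x+\eta_{x^i})\Big).
\]
Then $E[g^2W_t]\le\cD(g)$. Summation by parts shows that $W_t/n=\ip{\dv G}{\hJ}-\ip{|G|^2}{\hP}+o(1)$ on $\Omega_K$. Now apply (\ref{eq:FK}).
\end{IEEEproof}

\section{Large deviations}
\label{sec:ldp}

Paths belong to the Skorokhod space $D([0,T];\cM)$, and $\|\cdot\|$ is the norm of $L^2([0,T]\times\T)$.

\begin{definition}
\label{def:adm}
A path $P$ is \emph{admissible} if it is continuous, $P_t=p_t\,dx$ for a.e.\ $t$, and there are vector fields $v,w\in L^2$, vanishing where $p=0$, such that in the sense of distributions
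\[
\partial_tP+\dv(\sqrt p\,v)=0,\qquad\nabla p^\alpha=\sqrt p\,w .
\]
For a smooth field $B$ and a profile $q$, the \emph{action} of an admissible path is
\[
\cS^B_q(P)=F_q(P_0)+\frac14\min_v\big\|v+w-2\sqrt p\,\nabla B\big\|^2,
\]
where the minimum is over all such $v$. Other paths have infinite action. \stmtend
\end{definition}

The minimum of $\|v\|^2$ is the Wasserstein kinetic energy $\int_0^T|\dot P_t|^2_{W_2}dt$ \cite[Th.~8.3.1]{AGS}. The following approximation lemma is proved in Appendix \ref{app:smooth}.

\begin{lemma}
\label{lem:smooth}
Assume (\ref{eq:range}), and let $P$ be admissible with fields $v,w$. There are admissible paths $P^j$, with densities $p^j$ smooth and strictly positive on $[0,T]\times\T$ and with fields $v^j,w^j$, such that:

1) $P^j_t\to P_t$ in $\cM$, uniformly in $t$;

2) $\int(p^j_t)^\alpha\to\int p_t^\alpha$ for every $t$;

3) $(\sqrt{p^j},v^j,w^j)\to(\sqrt p,v,w)$ in $L^2$. \stmtend
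\end{lemma}

For smooth positive paths, $\frac{d}{dt}(k+1)\int p^\alpha=-\int v\cdot w$. Lemma \ref{lem:smooth} extends this to admissible paths. Hence, for every smooth positive $s$ on $[0,T]\times\T$ and every $t$,
\begin{equation}
\label{eq:chain}
F_{s_t}(P_t)-F_{s_0}(P_0)=\int_0^t\!\!\int\Big(v\cdot\big(w+\sqrt p\,\nabla V_s\big)+p\,\partial_tV_s+\partial_t(s^\alpha)\Big).
\end{equation}
This yields uniqueness by the relative entropy method \cite{Daf}.

\begin{lemma}
\label{lem:unique}
Assume (\ref{eq:range}). Let $H$ be smooth, and let $s$ be a smooth positive solution of
\begin{equation}
\label{eq:tilted}
\partial_ts=\Delta s^\alpha-2\dv(s\nabla H).
\end{equation}
If $\cS^H_{s_0}(P)=0$, then $P_t=s_t\,dx$ for all $t$. \stmtend
\end{lemma}

\begin{IEEEproof}
Put $b=2\nabla H+\nabla V_s$. Since $s\nabla V_s=-\nabla s^\alpha$, we have $\partial_ts+\dv(sb)=0$. Consequently
\[
\partial_tV_s+b\cdot\nabla V_s=(1-\alpha)V_s\dv b,\qquad\frac{d}{dt}\int s^\alpha=(1-\alpha)\int s^\alpha\dv b .
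\]
The hypothesis says that $F_{s_0}(P_0)=0$ and that we may take $v=\sqrt p\,b-z$, where $z=w+\sqrt p\,\nabla V_s$. Substitute this in (\ref{eq:chain}), and use $\int b\cdot\nabla p^\alpha=-\int p^\alpha\dv b$ and $(1-\alpha)(k+1)=1$. We get
\[
F_{s_t}(P_t)=\int_0^t\!\!\int\Big(-|z|^2+(1-\alpha)(\dv b)\big[V_sp-(k+1)p^\alpha+s^\alpha\big]\Big)\le\|\dv b\|_\infty\int_0^tF_{s_\tau}(P_\tau)\,d\tau,
\]
because the square bracket is nonnegative. Gr\"onwall's inequality and Lemma \ref{lem:F}-1) finish the proof.
\end{IEEEproof}

For every initial profile, (\ref{eq:FDE}) has a smooth positive solution on $[0,T]$. Indeed, the maximum principle keeps it between two positive constants, and the classical quasilinear theory applies \cite{LSU}. We can now state the main result.

\begin{thm}
\label{thm:main}
Let $d\ge1$ and $\max\{1/2,1-1/d\}<\alpha<1$. Let $r$ and $q$ be profiles, and start the droplet process with prior $r$ from $\Pi_q$.

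1) The paths $(\hP_t)_{0\le t\le T}$ satisfy the large deviation principle in $D([0,T];\cM)$ with speed $n=N^d$. The rate function has compact level sets. It is infinite off the admissible paths, and on them it equals
\begin{equation}
\label{eq:rate}
F_q(P_0)+\frac{F_r(P_T)-F_r(P_0)}2+\frac14\int_0^T\Big(|\dot P_t|^2_{W_2}+\int\frac{|\nabla p_t^\alpha+p_t\nabla V_r|^2}{p_t}\Big)dt .
\end{equation}

2) The paths converge in probability to the solution of (\ref{eq:FDE}) with initial value $q$. \stmtend
\end{thm}

\begin{remark}
For $q=r$ the process is stationary and (\ref{eq:rate}) is the action (\ref{eq:action}). The lower bound in 1) holds for every open set, with no restriction to smooth paths. As $\alpha\uparrow1$ the droplet masses in (\ref{eq:intensity}) concentrate at $1$, and the model formally becomes a system of independent random walks.
\end{remark}

\begin{IEEEproof}
Take $B=-V_r/2$ in Definition \ref{def:adm} and expand the square. By (\ref{eq:chain}) with $s=r$, the cross term is $(F_r(P_T)-F_r(P_0))/2$ for every $v$. So $\cS^B_q$ equals (\ref{eq:rate}). We shall prove that $\PP^B_q$ satisfies the large deviation principle with rate function $\cS^B_q$ for every smooth field $B$.

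(a) \emph{Exponential tightness.} For $0<\theta<\min V_q$, the expectation of $\exp(\theta\sum_x\eta_x)$ under $\Pi_q$ is at most $e^{Cn}$. Hence $\Pi_q(\Omega_K^c)\le e^{-n(\theta K-C)}$. On $\Omega_K$ the path stays in a compact subset of $\cM$.

Let $f$ be smooth and $\lambda>0$. By Lemma \ref{lem:lik}, $|\cG_{\pm\lambda f}|\le C_\lambda$ on $\Omega_K$. Apply Doob's inequality to the martingales in (\ref{eq:girsanov}) with $H=\pm\lambda f$, and then pass from $\PP^0_q$ to $\PP^B_q$. This gives
\[
\PP^B_q\Big(\Omega_K,\ \sup_{t\le t'\le t+\tau}|\ip{f}{\hP_{t'}-\hP_t}|>\epsilon\Big)\le2e^{-n(\lambda\epsilon-C_\lambda\tau-C')},
\]
with $C'$ independent of $\lambda$. The exponent can be made arbitrarily negative by taking $\lambda$ large and then $\tau$ small. Compact containment and this modulus estimate imply exponential tightness \cite[Ch.~4]{FK}.

(b) \emph{Upper bound.} For a path $P$, let
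\[
e(P)=-\inf_O\limsup_{N\to\infty}\frac1n\log\PP^B_q(\hP\in O),
\]
where $O$ ranges over the neighborhoods of $P$. By (a), it suffices to show $e(P)\ge\cS^B_q(P)$. Assume $e(P)<\infty$, and fix $K>P_0(\T)$. For small $O$, the event $\{\hP\in O\}$ is contained in $\Omega_K$.

We first show that $P_t$ is absolutely continuous for a.e.\ $t$. For fixed $\delta$ and large $N$, we have $\int(\hP*\iota_\delta-2A)_+\le U_A$. The time integral of the left side is a continuous function of the path. So Proposition \ref{prop:exp}-1) and Markov's inequality give
\[
\iint(P_t*\iota_\delta-2A)_+\le\zeta\,\big(C_0+e(P)\big).
\]
As $\delta\to0$, the space integral tends to $P_t(\T)-\int\min\{p_t,2A\}$, which is at least the mass of the singular part of $P_t$. Since $\zeta$ is arbitrary, that part vanishes for a.e.\ $t$.

Next, suppose that $\Phi$ is a continuous function of the path, that $a$ is continuous, and that $Z=\Phi(\hP)+\int_0^T\ip{a}{\hJ_t}dt$ satisfies $\EE[e^{nZ};\Omega_K]\le e^{Cn+o(n)}$. We claim that
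\begin{equation}
\label{eq:transfer}
\Phi(P)+\iint a\,p^\alpha\le C+e(P).
\end{equation}
Given $\epsilon>0$, take $\delta$ so small that the event in Proposition \ref{prop:exp}-2) has exponent below $-e(P)-1$, and that $\iint|a|\,|(P_t*\iota_\delta)^\alpha-p_t^\alpha|<\epsilon$. If $O$ is small, then on $\{\hP\in O\}$ and off that event, $Z$ is at least the left side of (\ref{eq:transfer}) minus $3\epsilon$. Markov's inequality now proves the claim.

Applied to Proposition \ref{prop:exp}-3), the claim gives
\[
\sup_G\iint\big(p^\alpha\dv G-p|G|^2\big)\le C_0+e(P).
\]
By the Riesz representation theorem, $\nabla p^\alpha=\sqrt p\,w$ for some $w\in L^2$.

Now apply the claim, with $C=0$, to the likelihood ratio (\ref{eq:lik}) with $H=B+f$. Take the supremum over $s$ by Lemma \ref{lem:F}-3). For every smooth $f$ we obtain
\[
F_q(P_0)+\ell(f)-\iint p|\nabla f|^2\le e(P),
\]
where
\[
\ell(f)=\ip{f_T}{P_T}-\ip{f_0}{P_0}-\iint\big(p\,\partial_tf+2p\,\nabla B\cdot\nabla f+p^\alpha\Delta f\big).
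\]
By the Riesz theorem again, $\ell(f)=\iint\sqrt p\,z\cdot\nabla f$ for some $z$ with $F_q(P_0)+\frac14\|z\|^2\le e(P)$. Put $v=z-w+2\sqrt p\,\nabla B$. Then $\partial_tP+\dv(\sqrt p\,v)=0$ holds weakly, including the boundary terms at $0$ and $T$. The c\`adl\`ag path $P$ is therefore continuous. It is thus admissible, and $\cS^B_q(P)\le e(P)$.

(c) \emph{Law of large numbers.} Let $s$ and $H$ be as in Lemma \ref{lem:unique}. By that lemma and part (b), every path other than $s$ has a neighborhood whose $\PP^H_{s_0}$-probability tends to zero. By (a), $\hP\to s$ in $\PP^H_{s_0}$-probability. Taking $H=-V_r/2$ proves statement 2).

(d) \emph{Lower bound.} First let $s$ be a smooth positive admissible path, and let $O$ be a neighborhood of $s$. The mass of $s_t$ is constant, so (\ref{eq:tilted}), read as an elliptic equation for $H$, has a smooth solution. By (c) and Proposition \ref{prop:exp}-2), the right side of (\ref{eq:lik}), with initial profile $s_0$, converges in $\PP^H_{s_0}$-probability to
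\[
F_q(s_0)+(\Psi_H-\Psi_B)(s,s^\alpha).
\]
Put $f=H-B$. For any fields $v,w$ of the path $s$, the second term equals
\[
\iint\Big(\sqrt s\,\big(v+w-2\sqrt s\,\nabla B\big)\cdot\nabla f-s|\nabla f|^2\Big)\le\frac14\big\|v+w-2\sqrt s\,\nabla B\big\|^2 .
\]
So the limit is at most $\cS^B_q(s)$. Since $\PP^H_{s_0}(\hP\in O)\to1$, a change of measure gives
\[
\liminf_{N\to\infty}\frac1n\log\PP^B_q(\hP\in O)\ge-\cS^B_q(s).
\]
Now let $P$ be any admissible path. Lemma \ref{lem:smooth}, applied with the minimizing $v$, gives smooth positive admissible paths $P^j\to P$ with $\limsup_j\cS^B_q(P^j)\le\cS^B_q(P)$. The lower bound therefore holds for every neighborhood of $P$.

Parts (b) and (d) show that $\cS^B_q=e$, which is lower semicontinuous by its definition. Its level sets are compact by (a) and the lower bound.
\end{IEEEproof}

\section{$I_\alpha$-projection}
\label{sec:proj}

Suppose that the system is in equilibrium and that its normalized mass distribution is observed to lie in a convex set $\mathcal{E}$. The Pythagorean property identifies the state of the system. Theorem \ref{thm:main} then identifies its history, in agreement with the Onsager--Machlup principle for reversible systems \cite{MFT}.

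\begin{thm}
\label{thm:proj}
Assume (\ref{eq:range}). Let $R$ be a probability measure whose density $r$ is a profile. Let $\mathcal{E}$ be a closed convex set with nonempty interior in the space of probability measures on $\T$. Suppose that $R$ has an $I_\alpha$-projection $Q$ on the absolutely continuous members of $\mathcal{E}$, and that its density $q$ is a profile. For the stationary process with prior $r$, let $A_N$ be the event that $\hP_T$ is a nonnegative multiple of a member of $\mathcal{E}$.

1) $\displaystyle\lim_{N\to\infty}\frac1n\log\PP(A_N)=-\big(1-e^{-I_\alpha(Q,R)}\big)\int r^\alpha$.

2) Define $c$ by $c^{1-\alpha}=\int q^\alpha\big/\int q\,r^{\alpha-1}$, and let $s$ solve (\ref{eq:FDE}) with $s_0=cq$. Given $A_N$, the path $(\hP_t)$ converges in probability to $(s_{T-t})$. \stmtend
\end{thm}

\begin{IEEEproof}
By \cite[Th.~6]{KS11}, every absolutely continuous $P\in\mathcal{E}$ satisfies
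\[
I_\alpha(P,R)\ge I_\alpha(P,Q)+I_\alpha(Q,R).
\]
By (\ref{eq:Ialpha}), this is the linear inequality $\ip{V_r-V_{cq}}{P}\ge0$, with equality at $P=Q$. It extends to all of $\mathcal{E}$, because absolutely continuous measures are dense in a convex set with nonempty interior. On the closed cone $\mathcal{C}$ generated by $\mathcal{E}$, we thus have
\begin{equation}
\label{eq:pyth}
F_r\ge F_{cq}+F_r(cq),\qquad F_r(cq)=\int r^\alpha-c^\alpha\int q^\alpha=\big(1-e^{-I_\alpha(Q,R)}\big)\int r^\alpha .
\end{equation}

The rate function $\cS$ in (\ref{eq:action}) is invariant under time reversal. By Definition \ref{def:adm} applied to the reversed path, $\cS(P)\ge F_r(P_T)$. If $P_T$ is a profile, Lemma \ref{lem:unique} shows that equality holds exactly when $P$ is the reversal of the solution of (\ref{eq:FDE}) started from $P_T$. Together with (\ref{eq:pyth}), this shows that $(s_{T-t})$ is the unique minimizer of $\cS$ on the closed set $\{P_T\in\mathcal{C}\}$, with value $F_r(cq)$.

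Take a profile $q_1$ in the interior of $\mathcal{E}$. For $0<\epsilon<1$ the profile $c((1-\epsilon)q+\epsilon q_1)$ is interior to $\mathcal{C}$, and its free energy tends to $F_r(cq)$ as $\epsilon\to0$. So $\cS$ has the same infimum on the interior of $\{P_T\in\mathcal{C}\}$. Both statements now follow from Theorem \ref{thm:main}.
\end{IEEEproof}

\section{Failure below McCann's exponent}
\label{sec:below}

Take $r=1$. According to (\ref{eq:action}), holding the system at a profile $q$ for time $T$ costs
\begin{equation}
\label{eq:hold}
F_1(q)+\frac T4\int\frac{|\nabla q^\alpha|^2}{q}.
\end{equation}
Below McCann's exponent there is a cheaper way, which is to store the mass in many small dense clumps.

\begin{thm}
\label{thm:below}
Let $d\ge3$ and $1/2<\alpha<1-1/d$. For every $T>0$, every probability measure $P$ on $\T$, and every neighborhood $O$ of the constant path $P$,
\[
\liminf_{N\to\infty}\frac1n\log\PP^0_1(\hP\in O)\ge-\frac1{1-\alpha}.
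\]
Consequently, $\PP^0_1$ satisfies no large deviation principle with speed $n$ whose lower semicontinuous rate function agrees with (\ref{eq:action}) on smooth positive paths. \stmtend
\end{thm}

\begin{IEEEproof}
Fix a profile $q$, and let $\mathbb{Q}=\PP^{-V_q/2}_q$ be the stationary process with prior $q$. For smooth $f$, the function $g=\ip{f}{\hP}$ has variance $O(1/n)$ under $\Pi_q$. Its Dirichlet form $\cD_q(g)$ for this process is also $O(1/n)$. The maximal inequality for reversible processes \cite{KV},
\[
\mathbb{Q}\Big(\sup_{t\le T}|g(\eta_t)-\Pi_q(g)|>\epsilon\Big)\le\frac C\epsilon\big(\Var g+T\cD_q(g)\big)^{1/2},
\]
shows that $\hP$ converges in $\mathbb{Q}$-probability to the constant path $q$.

The exact formulas (\ref{eq:static}) and (\ref{eq:girsanov}) hold for all $\alpha\in(1/2,1)$. By stationarity and the Mecke formula, the relative entropy of $\mathbb{Q}$ with respect to $\PP^0_1$ is
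\[
nF_1(q)+o(n)+TN^2\sum_{\{x,y\}:\,x\sim y}\int c_km^{k-2}\big(e^{-mV_q(x)/2}-e^{-mV_q(y)/2}\big)^2dm .
\]
The last term is $n\big(\frac T4\int q|\nabla V_q|^2+o(1)\big)$, and $q|\nabla V_q|^2=|\nabla q^\alpha|^2/q$. Now use the inequality $-\mathbb{Q}(O)\log\PP^0_1(O)\le I(\mathbb{Q}\|\PP^0_1)+\log2$. For every neighborhood of the constant path $q$, it shows that the lower limit in the theorem is at least the negative of (\ref{eq:hold}).

Since $F_1(q)\le k\int q+1$ and $k+1=1/(1-\alpha)$, it remains to find profiles $q\to P$ with $\int|\nabla q^\alpha|^2/q\to0$. This integral is a constant multiple of $\int|\nabla q^{1/\sigma}|^2$, where $1/\sigma=\alpha-1/2$. Approximate $P$ by a finitely supported measure $\sum_ia_i\delta_{x_i}$. Replace each atom by the bump $a_i\epsilon^{-d}\chi((x-x_i)/\epsilon)^\sigma$, where $\chi$ and $\chi^\sigma$ are smooth with compact support and $\int\chi^\sigma=1$. For small $\epsilon$ the bumps are disjoint, and the integral is $O(\epsilon^{2d(1-\alpha)-2})$, which tends to zero. Adding a small constant makes $q$ positive and does not increase the integral.

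The last assertion follows because (\ref{eq:hold}) is unbounded over profiles of mass one.
\end{IEEEproof}

\section{Summary}
\label{sec:summary}

We constructed a reversible lattice process on the torus whose equilibria are powers of the energy. For $\max\{1/2,1-1/d\}<\alpha<1$ and smooth positive data, its hydrodynamic limit is the fast diffusion equation, and its path large deviations are given by the Wasserstein action of the R\'enyi free energy. Under the hypotheses of Theorem \ref{thm:proj}, conditioning selects the $I_\alpha$-projection. For $1/2<\alpha<1-1/d$ and the uniform prior, the action formula fails. We have not determined the correct rate function in that range. The critical case $\alpha=1-1/d$, the ranges $\alpha\le1/2$ and $\alpha>1$, and unbounded domains are not treated.

\appendices

\section{Proof of Lemma \ref{lem:drop}}
\label{app:drop}

1) Let $\pi_j=\Pr(J=j)$. We have $L(kM)^k=k^k\lambda^{k+1}$, and $x^k\le\Gamma(x+k)/\Gamma(x)\le(x+k)^k$ because $k\ge1$. So (\ref{eq:J}) gives
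\begin{equation}
\label{eq:ratio}
\Big(\frac{\lambda}{j+1}\Big)^{k+1}\le\frac{\pi_{j+1}}{\pi_j}\le\Big(\frac\lambda j\Big)^{k+1}.
\end{equation}
Put $b=1+\sqrt\lambda$, so that $b^2\ge\lambda+b$. Then $\pi_{j+1}\le(1-1/b)\pi_j$ for $j\ge\lambda+b$, and $\pi_j\le(1-1/b)\pi_{j+1}$ for $j+1\le\lambda-b$. On each of the two tails $|J-\lambda|\ge b$, the variable $|J-\lambda|$ is therefore stochastically at most $b+1$ plus a geometric variable of mean less than $b$. Hence $E_{L,M}|J-\lambda|\le2b+1\le3b$.

2) The case $M\le1$ is immediate. Let $M>1$ and $\lambda=M^\alpha$. The left side equals $M\,E[m_*e^{\theta m_*}]$, where $m_*$ is a droplet chosen with probability proportional to its mass. From the Dirichlet law,
\[
E\big[(m_*/M)^l\mid J\big]=\prod_{i=0}^{l-1}\frac{k+1+i}{kJ+1+i}.
\]
On $\{J>\lambda/4\}$, the moments of $m_*$ are thus at most those of $4M^{1-\alpha}\xi$, where $\xi$ is a standard gamma variable of shape $k+1$. Since $4\theta M^{1-\alpha}\le1/2$, this event contributes at most $CM^{1-\alpha}$ to $E[m_*e^{\theta m_*}]$.

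By (\ref{eq:ratio}), $\pi_j\le\pi_{j+1}/2$ for $j+1\le\lambda/2$. Hence $\Pr(J\le\lambda/4)\le2^{1-\lambda/4}$. Since $m_*\le M$ and $\theta M\le\lambda/8$, the remaining event contributes at most
\[
M^{1-\alpha}\,\lambda\,e^{\lambda/8}\,2^{1-\lambda/4}\le CM^{1-\alpha}.
\]
\hfill$\IEEEQEDclosed$

\section{Proof of Lemma \ref{lem:smooth}}
\label{app:smooth}

Put $\sigma=1/(\alpha-1/2)$ and $u=p^{1/\sigma}$. By (\ref{eq:range}), $2<\sigma<\infty$, and $\sigma<2d/(d-2)$ if $d\ge3$. For a.e.\ $t$ we have $p_t^\alpha\in W^{1,1}$. Apply the chain rule to $(p^\alpha+\delta)^{1/(\alpha\sigma)}$ and let $\delta\to0$. This gives $u\in L^2(0,T;H^1)$ and $w=\alpha\sigma\nabla u$.

Let $\chi$ be a multiple of $\exp(-1/(1-|x|^2))\one\{|x|<1\}$, normalized so that $\int\chi^\sigma=1$. With convolution in space, set
\[
\phi_\epsilon=\epsilon^{-d}\chi(\cdot/\epsilon)^\sigma,\qquad p_\epsilon=P*\phi_\epsilon+\epsilon,\qquad u_\epsilon=p_\epsilon^{1/\sigma},\qquad v_\epsilon=\frac{(\sqrt p\,v)*\phi_\epsilon}{\sqrt{p_\epsilon}} .
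\]
Then $p_\epsilon$ is admissible with fields $v_\epsilon$ and $w_\epsilon=\alpha\sigma\nabla u_\epsilon$. As $\epsilon\to0$, property 1) is clear, property 2) is Lemma \ref{lem:F}-2), and $\sqrt{p_\epsilon}\to\sqrt p$ in $L^2$.

By the Cauchy--Schwarz inequality, $|v_\epsilon|^2\le|v|^2*\phi_\epsilon$, and the right side converges in $L^1$. We have $v_\epsilon\to v$ a.e.\ on $\{p>0\}$ by Lebesgue differentiation. The same holds a.e.\ on $\{p=0\}$ by the bound just stated, since $v=0$ there. The generalized dominated convergence theorem gives $v_\epsilon\to v$ in $L^2$.

For $w_\epsilon$ we need a corresponding bound. Fix $t$ with $P_t=p_t\,dx$ and $u_t\in H^1$, and fix $x$. Let $[\,\cdot\,]$ denote the average over the ball of radius $\epsilon$ around $x$. We claim that
\begin{equation}
\label{eq:pointwise}
|\nabla u_\epsilon(x)|^2\le C\,\big[\,|\nabla u|^2\big].
\end{equation}
Put $\bar u=u*\phi_\epsilon(x)$. By Jensen's inequality, $\bar u\le u_\epsilon(x)$. We have $\int\nabla\phi_\epsilon=0$ and $|\nabla\phi_\epsilon|\le C\epsilon^{-d-1}\chi(\cdot/\epsilon)^{\sigma-1}$. H\"older's inequality therefore gives
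\begin{align*}
|\nabla p_\epsilon(x)|&=\Big|\int\big(u(y)^\sigma-\bar u^\sigma\big)\nabla\phi_\epsilon(x-y)\,dy\Big|\\
&\le\frac C\epsilon\,\big[\,|u-\bar u|^\sigma\big]^{1/\sigma}\Big(\int\big(u(y)+\bar u\big)^\sigma\phi_\epsilon(x-y)\,dy\Big)^{(\sigma-1)/\sigma}\\
&\le C\,\big[\,|\nabla u|^2\big]^{1/2}\,u_\epsilon(x)^{\sigma-1}.
\end{align*}
The last step uses the Sobolev--Poincar\'e inequality with exponent $\sigma$, together with $|\bar u-[u]|\le C[\,|u-[u]|\,]$. Since $\nabla p_\epsilon=\sigma u_\epsilon^{\sigma-1}\nabla u_\epsilon$, this proves (\ref{eq:pointwise}).

Next we check a.e.\ convergence. By the $L^\sigma$-differentiability of $H^1$ functions \cite[Sec.~6.1]{EG}, for a.e.\ $x$,
\[
\big[\,|u-u(x)-\nabla u(x)\cdot(\,\cdot-x)|^\sigma\big]^{1/\sigma}=o(\epsilon).
\]
The remainder in the first-order expansion of $u^\sigma$ about $u(x)$ is at most $C_x(|u-u(x)|^2+|u-u(x)|^\sigma)$. At such a point its average is $O(\epsilon^2)$. It follows that $\nabla p_\epsilon(x)\to\sigma u(x)^{\sigma-1}\nabla u(x)$, so that $\nabla u_\epsilon\to\nabla u$ a.e.\ on $\{u>0\}$. On $\{u=0\}$ we have $\nabla u=0$ a.e., and (\ref{eq:pointwise}) gives $\nabla u_\epsilon\to0$ a.e.\ there. The right side of (\ref{eq:pointwise}) converges in $L^1([0,T]\times\T)$. Generalized dominated convergence now gives $w_\epsilon\to w$ in $L^2$.

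Finally we smooth in time. For fixed $\epsilon$, the map $t\mapsto p_\epsilon(t,\cdot)$ is continuous into $C^l(\T)$ for every $l$, we have $p_\epsilon\ge\epsilon$, and the flux $\sqrt{p_\epsilon}\,v_\epsilon$ lies in $L^2$. Outside $[0,T]$, extend $p_\epsilon$ by its endpoint values and the flux by zero. Mollify both in time. This preserves the continuity equation. The densities converge to $p_\epsilon$ in $C([0,T];C^1(\T))$, and the fluxes converge in $L^2$. A diagonal sequence has all the required properties. \hfill$\IEEEQEDclosed$

\begin{thebibliography}{99}

\bibitem{Csi} I. Csisz\'ar, ``Sanov property, generalized $I$-projection and a conditional limit theorem,'' \emph{Ann. Probab.}, vol. 12, 1984.

\bibitem{DG} D. A. Dawson and J. G\"artner, ``Large deviations from the McKean--Vlasov limit for weakly interacting diffusions,'' \emph{Stochastics}, vol. 20, 1987.

\bibitem{JKO} R. Jordan, D. Kinderlehrer, and F. Otto, ``The variational formulation of the Fokker--Planck equation,'' \emph{SIAM J. Math. Anal.}, vol. 29, 1998.

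\bibitem{ADPZ} S. Adams, N. Dirr, M. A. Peletier, and J. Zimmer, ``From a large-deviations principle to the Wasserstein gradient flow: a new micro-macro passage,'' \emph{Comm. Math. Phys.}, vol. 307, 2011.

\bibitem{Sun} R. Sundaresan, ``Guessing under source uncertainty,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, 2007.

\bibitem{KS11} M. Ashok Kumar and R. Sundaresan, ``Further results on geometric properties of a family of relative entropies,'' in \emph{Proc. IEEE ISIT}, 2011, arXiv:1102.4923.

\bibitem{KS15} M. Ashok Kumar and R. Sundaresan, ``Minimization problems based on relative $\alpha$-entropy I: Forward projection,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, 2015, arXiv:1410.2346.

\bibitem{Otto} F. Otto, ``The geometry of dissipative evolution equations: the porous medium equation,'' \emph{Comm. Partial Differential Equations}, vol. 26, 2001.

\bibitem{GG} F. Gamboa and E. Gassiat, ``Bayesian methods and maximum entropy for ill-posed inverse problems,'' \emph{Ann. Statist.}, vol. 25, 1997.

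\bibitem{BS} M. Broniatowski and W. Stummer, ``A precise bare simulation approach to the minimization of some distances. I. Foundations,'' \emph{IEEE Trans. Inf. Theory}, vol. 69, 2023, arXiv:2107.01693.

\bibitem{GNS} P. Gon\c{c}alves, G. Nahum, and M. Simon, ``From exclusion to slow and fast diffusion,'' \emph{Electron. J. Probab.}, vol. 28, 2023.

\bibitem{KOV} C. Kipnis, S. Olla, and S. R. S. Varadhan, ``Hydrodynamics and large deviation for simple exclusion processes,'' \emph{Comm. Pure Appl. Math.}, vol. 42, 1989.

\bibitem{BKL} O. Benois, C. Kipnis, and C. Landim, ``Large deviations from the hydrodynamical limit of mean zero asymmetric zero range processes,'' \emph{Stochastic Process. Appl.}, vol. 55, 1995.

\bibitem{FG} B. Fehrman and B. Gess, ``Non-equilibrium large deviations and parabolic-hyperbolic PDE with irregular drift,'' \emph{Invent. Math.}, vol. 234, 2023.

\bibitem{GH1} B. Gess and D. Heydecker, ``The porous medium equation: large deviations and gradient flow with degenerate and unbounded diffusion,'' \emph{Comm. Pure Appl. Math.}, vol. 78, 2025.

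\bibitem{GH2} B. Gess and D. Heydecker, ``The porous medium equation: multiscale integrability in large deviations,'' arXiv:2602.09547, 2026.

\bibitem{GNP} N. Gavish, P. Nyquist, and M. A. Peletier, ``Large deviations and gradient flows for the Brownian one-dimensional hard-rod system,'' \emph{Potential Anal.}, vol. 58, 2023.

\bibitem{EMZ} M. R. Evans, S. N. Majumdar, and R. K. P. Zia, ``Factorized steady states in mass transport models,'' \emph{J. Phys. A}, vol. 37, 2004.

\bibitem{KvR} V. Konarovskyi and M.-K. von Renesse, ``Modified massive Arratia flow and Wasserstein diffusion,'' \emph{Comm. Pure Appl. Math.}, vol. 72, 2019.

\bibitem{McC} R. J. McCann, ``A convexity principle for interacting gases,'' \emph{Adv. Math.}, vol. 128, 1997.

\bibitem{LP} G. Last and M. Penrose, \emph{Lectures on the Poisson Process}. Cambridge Univ. Press, 2017.

\bibitem{KL} C. Kipnis and C. Landim, \emph{Scaling Limits of Interacting Particle Systems}. Springer, 1999.

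\bibitem{AGS} L. Ambrosio, N. Gigli, and G. Savar\'e, \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed. Birkh\"auser, 2008.

\bibitem{Daf} C. M. Dafermos, ``The second law of thermodynamics and stability,'' \emph{Arch. Rational Mech. Anal.}, vol. 70, 1979.

\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov, and N. N. Ural'tseva, \emph{Linear and Quasilinear Equations of Parabolic Type}. Amer. Math. Soc., 1968.

\bibitem{FK} J. Feng and T. G. Kurtz, \emph{Large Deviations for Stochastic Processes}. Amer. Math. Soc., 2006.

\bibitem{MFT} L. Bertini, A. De Sole, D. Gabrielli, G. Jona-Lasinio, and C. Landim, ``Macroscopic fluctuation theory,'' \emph{Rev. Mod. Phys.}, vol. 87, 2015.

\bibitem{KV} C. Kipnis and S. R. S. Varadhan, ``Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions,'' \emph{Comm. Math. Phys.}, vol. 104, 1986.

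\bibitem{EG} L. C. Evans and R. F. Gariepy, \emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.

\end{thebibliography}

\end{document}
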